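# Limits of tightening for tree-reweighted message passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing algorithms for MAP-MRF inference, such as TRW-S, can stop before they solve their LP relaxation. A standard remedy is to tighten the relaxation with higher-order factors. We show that tightening can create this failure and may be unable to repair it. There are minimum cut instances, for which ordinary TRW-S is exact, on which generalized TRW-S started from zero messages stalls with a linear error. This remains true after adding any factors with up to a constant fraction of all nodes. Moreover, every pairwise energy has arbitrarily bad stationary points on almost every level of the Sherali–Adams hierarchy. We also determine the languages of cost functions for which some local tightening makes message passing exact: they are those for which no tightening is needed. Finally, we characterize the strictly smaller class for which exactness survives the grouping of factors.

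## 1 Introduction

MAP-MRF inference asks for the minimum of an energy given as a sum of terms, each depending on a few discrete variables. Werner [20] described a family of LP relaxations of this problem, ranging from the basic relaxation to the Sherali–Adams hierarchy. Kolmogorov and Schoenemann [11] extended the TRW-S algorithm [10] to this whole family.

TRW-S increases a lower bound until it reaches a locally consistent point, which need not be optimal for the LP. One response suggested in [11] is to add higher-order factors, as in [15], and run the algorithm again. The LP value can only improve under this operation. We ask what happens to the value that message passing reaches.

**Contributions** We prove the following.

- *Tightening can break message passing beyond repair.* On suitable minimum cut instances, TRW-S with pair separators stalls in its first pass with error $\Omega(|V|)$. Adding factors with up to $\delta|V|$ nodes does not help, whether they are added before or during the run (Theorem 3.1).
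- *Higher levels give no guarantee for any energy.* Every pairwise energy has stationary points with arbitrarily low bounds on all Sherali–Adams levels from $5$ to $|V|-15$ (Theorem 3.6).
- *Local tightening never enlarges the class of languages solved exactly.* We characterize this class by a decidable condition (Theorem 4.2). For $k$-submodular functions and submodular functions on lattices other than chains, even arbitrary factors with up to $\delta|V|$ nodes fail, although the basic LP is tight (Theorem 3.5).
- *Grouping terms can shrink the class.* Theorem 4.3 says exactly which languages are solved under all groupings.

**Related work** Stationary points of the basic relaxation solve the LP for Boolean pairwise energies [13]. They are exact for functions submodular on a chain [13, 19, 20, 3]. Suboptimal stationary points of other energies appear in [10, 19], and convergence of the iterates is studied in [17]. Dlask and Werner [6] give another class of LPs solved by coordinate ascent, and observe that equivalent formulations can have different local optima. Stronger local consistencies are used to improve the bound in [7].

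For the LPs themselves, the languages solved exactly are known, both for the basic relaxation [12] and for the Sherali–Adams hierarchy [16]. Those results concern optimal dual solutions, whereas ours concern the points where message passing stops. Our proofs use the set functions of [8, 4], Farkas' lemma as in [12], and the width argument of [2, 1].

## 2 Background and notation

Let $V$ be a set of nodes and $D$ a finite set of labels. An *energy* $f:D^V\to\mathbb Q$ is given as a sum of terms. A *relaxation* $(\mathcal F,J)$ consists of a family $\mathcal F$ of node sets, called *factors*, and a set $J$ of edges $(A,B)$ with $B\subset A$. We assume that it contains all singletons and all edges from a factor to its nodes. Each term is assigned to a factor containing its scope, and $\bar\theta_A$ is the sum of the terms assigned to $A$.

The *factor graph* is the relaxation with a separate factor for each term and no further edges. (Factors with equal node sets can be distinguished by dummy nodes, as in [11].) *Level $k$* of the Sherali–Adams hierarchy has all sets of at most $k$ nodes and all nested pairs.

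**Stationary points** Messages $m_{AB}$ define a *reparameterization*

$$\theta_B=\bar\theta_B+\sum_{(A,B)\in J}m_{AB}-\sum_{(B,C)\in J}m_{BC}$$

and a lower bound $\Psi(\theta)=\sum_{A\in\mathcal F}\min\theta_A\le\min f$. Let $\pi_B$ denote projection to $B$. We call $\theta$ *stationary* if there are non-empty relations $R_A\subseteq\arg\min\theta_A$ with $\pi_B(R_A)=R_B$ for all $(A,B)\in J$.

This is the $J$-consistency condition. By [11, Corollary 4.3 and Theorem 4.5], the bounds of stationary points are exactly the values at which TRW-S can stop improving. A relaxation is *reliable* if all its stationary points satisfy $\Psi(\theta)=\min f$.

**TRW-S** Factors without incoming edges are *outer*, and the others are *separators*. We use Algorithm 1 of [11] with one subproblem per outer factor and equal weights. All costs are then held by outer factors. To *average* a separator $B$, one computes the min-marginal $\nu_A(x_B)=\min_{x_{A-B}}\theta_A(x_A)$ of each subproblem $A$ containing the factor $B$, and sets

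$$\theta_A:=\theta_A-\nu_A+\bar\nu, \tag{1}$$

where $\bar\nu$ is the mean of the $\nu_A$. This step never decreases $\Psi$. The algorithm averages the separators repeatedly in a fixed order.

**Local solutions** Let $\mathcal B$ be a family of node sets that contains all factors and is closed under taking subsets. A *local solution* of $\theta$ on $\mathcal B$ is a family of non-empty relations $(R_B\mid B\in\mathcal B)$ such that $\pi_C(R_B)=R_C$ for $C\subseteq B$, and $R_A\subseteq\arg\min\theta_A$ for every factor $A$.

**Lemma 2.1.** *Suppose that $\theta$ has a local solution on $\mathcal B$.*

*(a) Averaging, adding edges, and adding zero-cost factors from $\mathcal B$ preserve both the local solution and $\Psi(\theta)$.*

*(b) If $\theta$ is a reparameterization of the factor graph, then every relaxation with factors in $\mathcal B$ has a stationary point with bound $\Psi(\theta)$.*

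*Proof.* (a) Only averaging needs an argument. Each $\nu_A$ is minimal on $R_B$, hence so is $\bar\nu$. The function $\theta_A-\nu_A$ is non-negative and vanishes on $R_A$. Thus (1) is minimal on $R_A$, and the sum of the minima is unchanged.

(b) Keep the node functions, and place each reparameterized term in the factor to which the term is assigned. This uses only messages to singletons. The tuples of $R_A$ minimize all summands placed in $A$ simultaneously. □

## 3 Failure of tightening

Minimizing a Boolean pairwise submodular energy is the minimum cut problem. Its ordinary pairwise relaxation is reliable [13].

**Theorem 3.1.** *There is $\delta>0$ and an infinite family of Boolean pairwise submodular energies of bounded degree with the following property. Each has a relaxation, with factors of bounded size and separators of at most two nodes, and a list $\Sigma$ of separators. Run TRW-S from zero messages in any order that begins with $\Sigma$. Before or during the run, add any edges and any zero-cost factors with at most $\delta|V|$ nodes. Then at all times*

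$$\Psi(\theta)\le\min f-\delta|V|.$$

Here the original outer factors remain subproblems. Formally, each has a dummy node that the added factors do not use. The added factors may form an entire Sherali–Adams level on the other nodes.

We first construct a stationary point that withstands tightening, and then make the algorithm reach it.

### 3.1 Traps

Let $S\subseteq D$ with $|S|\ge3$, and let $r\geq 3$. A relation $R\subseteq S^r$ is *loose* if, for all positions $i\ne j$ and all $a\in S$, the tuples of $R$ with $x_i=a$ take at least $|S|-1$ values in position $j$.

**Definition 3.2.** *A function $\varphi\ge0$ on $D^r$ is a* trap *if there are unary functions $m_1,\dots,m_r$ with $\sum_i m_i=0$ such that $\varphi(x)-\sum_i m_i(x_i)$ has a negative minimum, and its set of minimizers contains a loose relation.*

**Lemma 3.3.** *For each loose $R\subseteq S^r$ there is $\delta'>0$ such that the following holds for all large $n$. There are $n$ scopes, each an $r$-tuple of distinct elements of $\{1,\dots,n\}$, such that every element occurs exactly once in each position. There are also non-empty relations $R_B\subseteq S^B$, for $|B|\le\delta'n$, with $\pi_C(R_B)=R_C$ for $C\subseteq B$ and $R_A\subseteq R$ for each scope $A$.*

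The proof is in Appendix A.

Our first trap has labels $u=(u^1,u^2)\in\{0,1\}^2$. Put $w(u)=|u^1-u^2|$. Fix signs $s_1=\dots=s_6=1$ and $s_7=s_8=s_9=-1$. The positions are the 36 pairs $e=(\alpha,\beta)$ with $1\le\alpha<\beta\le9$. Let $E^+$ and $E^-$ be the pairs with $s_\alpha s_\beta=1$ and $-1$, respectively. Each set has 18 elements. For $y\in\{0,1\}^9$ write $y_e=(y_\alpha,y_\beta)$, and define

$$\varphi(u)=\min_y\sum_e\|u_e-y_e\|_1,\qquad m_e=s_\alpha s_\beta\,w. \tag{2}$$

**Lemma 3.4.** *Function (2) is a submodular trap, and $\min_u\,[\varphi(u)-\sum_e m_e(u_e)]=-2$.*

*Proof.* It is a partial minimum of a cut function, so it is submodular and non-negative. Also $\sum_e m_e=0$.

Fix $y$ and put $\sigma_\alpha=s_\alpha(2y_\alpha-1)$. Flipping one bit changes $w$ by one, so $\|u_e-y_e\|_1-m_e(u_e)$ is minimized at $u_e=y_e$. If $\sigma_\alpha=\sigma_\beta$, both neighbors of $y_e$ are minimizers too. The sum of these minima is

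$$-\sum_e m_e(y_e)=\frac12\sum_{\alpha<\beta}(\sigma_\alpha\sigma_\beta-s_\alpha s_\beta)=\frac{(\sum_\alpha\sigma_\alpha)^2-9}{4}\ge-2.$$

(This is a switched hypermetric inequality [5].) Equality holds when $\sum_\alpha\sigma_\alpha=\pm1$, and any four entries of $\sigma$ can be completed to such a vector.

Given positions $e\ne e'$ and a label $a$, set $y_e=a$. Some index of $e'$ is not in $e$, so we can make the two entries of $\sigma$ on $e'$ equal. Completing $\sigma$ gives minimizers with $u_e=a$ and three different values of $u_{e'}$. □

### 3.2 Proof of Theorem 3.1

Apply Lemma 3.3 to the loose relation of Lemma 3.4. Replace each of the $n$ elements by a *shared pair* of Boolean nodes. Each scope becomes an outer factor, called a *group*. It contains its 36 shared pairs $u_e$ and several private nodes, including $y_1,\dots,y_9$ and a *control pair* $c_e$ for each $e\in E^-$.

During the run, a group will behave successively like

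$$\begin{aligned}
F_1&=2\sum_{e\in E^-}w(c_e),\\
F_2&=\sum_{e\in E^+}w(u_e)+\sum_{e\in E^-}\|u_e-c_e\|_1,\\
F_3&=\sum_e\|u_e-y_e\|_1+2\sum_{e\in E^-}w(c_e).
\end{aligned}$$

Each $F_i$ is a sum of terms $|a-b|$, where $a$ and $b$ are Boolean variables.

**Gates** A *gate* is a private pair $q=(q^1,q^2)$. It is *open* if $q=(1,0)$ and *closed* if $q=(0,1)$. To control a term $|a-b|$ by a set of gates, introduce private nodes $z,z'$ and replace the term by

$$\tfrac12\big(|a-z|+|z-b|+|a-z'|+|z'-b|\big)+\sum_q\big(z(1-q^1)+q^2(1-z')\big). \tag{3}$$

All terms of (3) are pairwise and submodular. If all its gates are open, the minimum over $z,z'$ is $|a-b|$. If some are closed and the rest are open, then $z=0$, $z'=1$ is optimal and the minimum is the constant $1$.

Each group has four gates. Gate $q_1$ controls $F_1$, gates $q_2$ and $q_3$ control $F_2$, and gate $q_4$ controls $F_3$. The *initial* states are open for $q_1,q_3$ and closed for $q_2,q_4$. The *final* states are the opposite ones.

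For each gate node, add to the group a unary cost $L$ for leaving its initial value. Add also a separate outer factor with unary cost $\Lambda$ for not taking its final value. For each control pair add a separate outer factor with zero cost. The separators are the singletons, the shared pairs and the control pairs, each joined to all outer factors containing it. Degrees are bounded and $|V|=\Theta(n)$.

Let the constant $C$ bound the change in the sum of the terms (3) when one gate node is flipped. Take $L=C$ and $\Lambda=2C(2^{|V|}+3)$. Call a node *pinned* to a value in a function if changing the node to that value never increases the function. At the start, every gate node is pinned to its initial value in its group.

**The run** The list $\Sigma$ contains, in this order:

1. all control pairs;
2. all nodes of the gates $q_1,q_2$;
3. all shared pairs;
4. all nodes of the gates $q_3,q_4$.

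These separators are pairwise disjoint. An added factor depends only on separators already processed, so its min-marginal on the current one is constant. We suppress additive constants, which only move between factors.

*Stage 1.* After minimization over gates and auxiliary nodes, a group equals $F_1$. Its min-marginal on $c_e$ is $2w$. At least one other factor takes part in the averaging, and all the others have constant min-marginals. The group therefore receives $-\beta_e w(c_e)$ for some $\beta_e\in[1,2)$. The other factors receive positive multiples of $w(c_e)$.

*Stage 2.* At most $2^{|V|}+2$ factors take part in averaging a gate node. Their mean min-marginal favors the final value by at least $(\Lambda-2C)/(2^{|V|}+2)=2C$. In the group, the cost of flipping this node varies by at most $2C$ over all labelings of the other nodes. Hence the node becomes pinned to its final value. The other factors hold positive penalties for leaving that value.

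*Stage 3.* A group now behaves like $F_2-\sum_{e\in E^-}\beta_e w(c_e)$. Since $\beta_e\ge1$,

$$\min_c\big(\|u-c\|_1-\beta_e w(c)\big)=1-\beta_e-w(u).$$

So the minimum over private nodes is the separable function $\sum_e m_e(u_e)$. Each shared pair occurs once in each position, so its mean min-marginal is constant. Each group receives $-m_e(u_e)$, which preserves separability. Added factors receive nothing.

*Stage 4.* As in Stage 2, the remaining gate nodes become pinned to their final values.

**The final state** With all gates final, minimizing the original cost of a group over its auxiliary nodes gives $F_3+\kappa$ for a constant $\kappa$. The gate nodes are pinned to their final values in $f$. Therefore $\min f=n\kappa$.

After $\Sigma$, minimizing a group over gates and auxiliary nodes gives

$$\kappa+\sum_e\big(\|u_e-y_e\|_1-m_e(u_e)\big)+\sum_{e\in E^-}(2-\beta_e)\,w(c_e).$$

By Lemma 3.4 its minimum is $\kappa-2$. Every other factor is a non-negative combination of functions $w(c_e)$ and gate penalties, with minimum zero. The suppressed constants sum to zero. Hence $\Psi=\min f-2n$.

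It remains to give a local solution. For a node set $B$, let $\hat B$ consist of the shared pairs meeting $B$ and the shared pairs of all groups with a private node in $B$. Then $|\hat B|\le36|B|$. Take a tuple of the relation $R_{\hat B}$ from Lemma 3.3. Make the gates final and set control pairs and dummy nodes to zero. In each group whose shared pairs all lie in $\hat B$, set the remaining private nodes optimally, by a fixed rule depending only on these pairs. Restrict the result to $B$.

For $|B|\le\delta'n/36$, the relations obtained in this way agree under projection and minimize every factor. By Lemma 2.1(a) the bound never changes again, and by monotonicity it was no larger before. □

**Remark 1** The cost $\Lambda$ has $O(|V|)$ bits, and all other coefficients are bounded. If factors are added only after $\Sigma$ has been processed, a constant $\Lambda$ suffices.

### 3.3 Generalized submodular functions

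A function on a lattice is *submodular* if $\varphi(x)+\varphi(y)\ge\varphi(x\wedge y)+\varphi(x\vee y)$. For $D=\{0,\dots,k\}$, order the labels by $0<a$ for all $a\ne0$. A function is *$k$-submodular* if it satisfies the same inequality, where both operations return $0$ on distinct non-zero labels. The basic LP is tight for both classes [12].

**Theorem 3.5.** *Consider the $k$-submodular functions for some $k\ge2$, or the submodular functions on a finite lattice that is not a chain. There are a function $\varphi$ in this class, a constant $\delta>0$, and arbitrarily large sums $f$ of copies of $\varphi$ with the following property. Every relaxation of $f$ whose factors have at most $\delta|V|$ nodes has a stationary point with $\Psi\le\min f-\delta|V|$.*

*Proof.* Appendix B gives a trap $\varphi$ in each class. Place it on the scopes of Lemma 3.3, and send $m_i$ from each term to its $i$-th node. The messages cancel at every node, so $\Psi$ is a negative constant times $n$, while $f\ge0$. Now apply Lemma 2.1(b). □

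### 3.4 Arbitrary energies

**Theorem 3.6.** *Let $f$ be any pairwise energy with $|D|\ge2$, and let $5\le k\le|V|-15$. For every $\beta$ not exceeding the sum of the minima of its terms, level $k$ has a stationary point with $\Psi=\beta$. At this point all min-marginals on separators are constant.*

*Proof.* We use Rivest's partition [14] of $\{0,1\}^4$ into the edges

$$\ast100,\quad \ast011,\quad 1{\ast}10,\quad 0{\ast}01,\quad 00{\ast}0,\quad 11{\ast}1,\quad 100\ast,\quad 011\ast.$$

It gives an identity $\sum_T\tau_T=1$. Here $T$ ranges over the triples in a four-element set, and $\tau_T$ is the indicator of two antipodal points of $\{0,1\}^T$.

Fix a non-constant map $b:D\to\{0,1\}$ and disjoint six-element sets $W_1,W_2,W_3\subseteq V$. Write $f-\beta$ as a sum of non-negative terms with at most two nodes each. Every scope misses some $W_j$. Pad it with nodes outside $W_1\cup W_2\cup W_3$ to a set $B$ of size $k-3$. Collecting terms gives $f-\beta=\sum_{j,B}h_{j,B}(x_B)$ with $h_{j,B}\ge0$.

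Choose four-element sets $Q_{j,0},Q_{j,1}\subset W_j$ with two common nodes. For $p\in\{0,1\}$ and each triple $T\subset Q_{j,p}$, put

$$\theta_{B\cup T}=h_{j,B}(x_B)\cdot\Big[\sum_{v\in B}b(x_v)\equiv p \pmod 2\Big]\cdot\tau_T(b(x_T)).$$

The set $B\cup T$ has three nodes in $W_j$ and at most two in the other sets $W_i$. It therefore determines $j,T,B,p$, and no factor is defined twice. Set all other factors to zero. The factors sum to $f-\beta$.

If $\theta_A(x_A)>0$, changing any one label so that its $b$-value flips makes $\theta_A$ zero. Thus the zero set of $\theta_A$ projects onto all labelings of every proper subset. Adding $\beta$ to one factor gives a vector with the required properties.

Finally, at level $k$ any two vectors defining the same function differ by messages. To see this, fix a label $0$ and expand each $\theta_A$ into components, indexed by $C\subseteq A$, that vanish when a node of $C$ has label $0$. Move each component to $C$ and all constants to one factor. The result depends only on the function. □

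## 4 Analysis of arbitrary languages

A *language* $\Gamma$ is a set of functions $D^r\to\mathbb Q$ of various arities. Its *instances* are energies whose terms are positive multiples of functions in $\Gamma$. The *diameter* of a node set is measured in the factor graph of the instance. Short cycles and image patches are examples of factors of bounded diameter.

### 4.1 Local tightening

**Definition 4.1.** *A* drift *assigns to each non-empty $S\subseteq D$ a label $g(S)$ and a vector $d_S\in\mathbb R^D$ with sum zero. For $a\notin S$ we require $d_S(a)\ge0$, with strict inequality if $a=g(S)$.*

*A function $\varphi$* admits *the drift if for every distribution $\mu$ on $D^r$, with marginals $\mu_i$ of supports $S_i$, there are $\varepsilon>0$ and a distribution $\mu'$ such that*

$$\mu'_i=\mu_i+\varepsilon d_{S_i}\ \ \forall i,\qquad \mu'(g(S_1),\dots,g(S_r))>0,\qquad \mathbb E_{\mu'}\varphi\le\mathbb E_\mu\varphi. \tag{4}$$

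Thus each marginal moves in a direction that depends only on its support.

**Theorem 4.2.** *For a finite language $\Gamma$ the following conditions are equivalent and decidable.*

*(a) For some $\rho$, every instance has a reliable relaxation whose factors have diameter at most $\rho$.*

*(b) The factor graph of every instance is reliable.*

*(c) The functions of $\Gamma$ admit a common drift.*

*If they hold, then $x_v=g(R_v)$ is an optimal labeling at every stationary point of the factor graph. If they fail, there is $\gamma>0$ such that for every $\rho$ there are arbitrarily large instances on which every relaxation with factors of diameter at most $\rho$ has a stationary point with $\Psi\le\min f-\gamma|V|$.*

*Proof.* Clearly (b) implies (a). Assume (c), and let $\theta$ be a stationary point of the factor graph with relations $R_A$. Let $\mu_A$ be uniform on $R_A$. For terms take $\mu'_A$ from (4), and for nodes take $\mu'_v=\mu_v+\varepsilon d_{R_v}$. By mixing $\mu'_A$ with $\mu_A$ we may use the same small $\varepsilon$ everywhere.

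At node $v$, all marginals change by the same vector $\varepsilon d_{R_v}$. The messages therefore cancel, and

$$\sum_{A\in\mathcal F}\big(\mathbb E_{\mu'_A}\theta_A-\min\theta_A\big)=\sum_{A\in\mathcal F}\big(\mathbb E_{\mu'_A}\bar\theta_A-\mathbb E_{\mu_A}\bar\theta_A\big)\le0.$$

Each summand on the left is non-negative, so each $\mu'_A$ is supported on minimizers of $\theta_A$. The labeling $x_v=g(R_v)$ thus minimizes every factor, and $f(x)=\Psi(\theta)$. The remaining claims are proved in Appendix C. □

### 4.2 Grouping of terms

The mildest tightening merges terms into larger factors and keeps singleton separators. Let $\Gamma^+$ consist of all non-negative rational combinations of terms from $\Gamma$, with repeated variables allowed.

An $N$-ary *fractional polymorphism* of $\Gamma$ is a distribution $\omega$ on operations $h:D^N\to D$ such that

$$\mathbb E_{h\sim\omega}\,\varphi(h(x^1,\dots,x^N))\le\frac1N\sum_j\varphi(x^j)$$

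for all $\varphi\in\Gamma$ and all tuples $x^j$, with $h$ applied coordinatewise. Write $\chi_a$ for the point mass at $a$.

**Theorem 4.3.** *Let $\Gamma$ be finite. The factor graphs of all instances of $\Gamma^+$ are reliable if and only if, for every $N$, the language $\Gamma$ has an $N$-ary fractional polymorphism $\omega$ such that*

*(i) the vector $\mathbb E_{h\sim\omega}\chi_{h(a_1,\dots,a_N)}-\frac1N\sum_j\chi_{a_j}$ depends only on the set $\{a_1,\dots,a_N\}$;*

*(ii) some operation in the support of $\omega$ depends only on the set of its arguments.*

The proof is in Appendix C. The next proposition, proved in Appendix D, shows that drifts go beyond submodularity on a chain.

**Proposition 4.4.** *Each of the following languages admits a drift:*

*(a) all pairwise submodular functions on the lattice $\{0,1\}^2$;*

*(b) the metric of a tree with vertex set $D$ and positive edge lengths, together with all unary functions that are convex along its paths.*

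**Corollary 4.5.** *There is a pairwise language with four labels whose factor graphs are all reliable, but for which grouping terms destroys reliability.*

*Proof.* Take the functions $|u^i-v^j|$ on $\{0,1\}^2$, for $i,j\in\{1,2\}$. They satisfy Theorem 4.2(c) by Proposition 4.4(a). Function (2) is obtained from them by summation and minimization, which preserve fractional polymorphisms. If the condition of Theorem 4.3 held for them, it would hold for (2). This contradicts the proof of Theorem 3.5. □

## 5 Conclusions

The guarantees of an LP hierarchy do not carry over to message passing on that hierarchy. Among local relaxations, the factor graph is already reliable for as many languages as possible. Grouping terms or enlarging separators can remove this guarantee, and factors of linear size may not restore it. These are worst-case results, consistent with the practical gains reported in [11, 15].

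Three questions remain open. Theorem 3.1 uses a particular update order, and we do not know whether a random order can also fail. Theorem 3.6 does not say which stationary points are reachable from zero messages. Finally, we do not know whether bounded diameter can be replaced by bounded size in Theorem 4.2.

## Appendix A: proof of lemma 3.3

For fixed $r\ge3$ there is $\eta>0$ such that, for large $n$, some $r$-regular bipartite graph with $n$ vertices on each side has the following property [9, Section 4.6]: every set of $s\le\eta n$ left vertices has at least $(r-1-\frac1{24})s$ neighbors. Split this graph into $r$ perfect matchings. Left vertices are the scopes, right vertices are the nodes, and the matchings give the positions.

A labeling by elements of $S$ *satisfies* a scope $A$ if $x_A\in R$. For $x_B\in S^B$, let $s(x_B)$ be the least size of a set of scopes that no extension of $x_B$ satisfies, or $\infty$ if there is none. We claim that

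$$s(x_B)\le\eta n\quad\Longrightarrow\quad s(x_B)\le20|B|. \tag{5}$$

Take a smallest such set, of size $s$, and the graph formed by these scopes and their nodes. Delete all nodes outside $B$ of degree one. The remaining graph has two properties.

- Every scope has degree at least two. Otherwise satisfy the other scopes by minimality, and satisfy this one by relabeling its deleted nodes.
- No node outside $B$ has degree two with both neighbors of degree two. Otherwise satisfy all scopes except these two neighbors. By looseness, each neighbor excludes at most one label for this node. Since $|S|\ge3$, both can be satisfied.

The number of edges minus the number of vertices is at most $s/24$, by expansion; deleting leaves does not change it. Hence $\sum(\deg-2)\le s/12$. Only nodes of $B$ can have degree one.

Call a vertex *special* if it lies in $B$ or has degree at least three. The total degree of special vertices is at most

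$$3(s/12+|B|)+2|B|=s/4+5|B|.$$

Each non-special scope is reached from a special vertex by an edge, or by a path of length two through a node of degree two. The first edge determines the scope. Thus $s\le2(s/4+5|B|)$, which proves (5).

Put $\delta'=\eta/(20|S|)$ and $R_B=\{x_B\mid s(x_B)>\eta n\}$. By (5) the empty labeling belongs to $R_\varnothing$. The relations are closed under restriction, and $R_A\subseteq R$ for every scope $A$.

Let $x_B\in R_B$ and $|B\cup\{v\}|\le\delta'n$. If no extension of $x_B$ belonged to $R_{B\cup\{v\}}$, then (5), applied to all $|S|$ extensions, would give $s(x_B)\le20|S|\delta'n=\eta n$. This is a contradiction. So all projections are onto, and all relations are non-empty. □

## Appendix B: traps for theorem 3.5

**$k$-submodular functions** By [18], a function is $k$-submodular if and only if two conditions hold:

- it is submodular on each orthant $\prod_i\{0,a_i\}$;
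- the increments from changing a coordinate from $0$ to two distinct non-zero labels have a non-negative sum.

Use $5\ell$ coordinates $u$ and $30\ell$ coordinates $z$, where $2^\ell\ge9\binom{35\ell}2$. Let $S=\{0,1,2\}$. For each choice of two positions and two labels from $S$, take a different word in $\{1,2\}^\ell$. Repeat it five times, append $30\ell$ zeros, and overwrite the chosen positions with the chosen labels. The resulting tuples $(\sigma,\zeta)$ form a relation $R$. All its two-coordinate projections equal $S^2$, so it is loose.

Any two of the vectors $\sigma$ have distinct non-zero labels in some coordinate. Hence at most one satisfies $\sigma\le u$. With $|\cdot|$ counting non-zero entries, define

$$P(u,z)=\sum_{(\sigma,\zeta)\in R}[\sigma\le u]\Big(1+\sum_i[z_i=\zeta_i\ne0]\Big),\qquad \varphi=3|u|+\tfrac12|z|-P.$$

We have $0\le P\le3$, and $P>0$ implies $|u|\ge1$. So $\varphi\ge0$.

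On an orthant, $P$ is a sum of monomials, so $\varphi$ is submodular there. Increments in a coordinate of $u$ are non-negative. Increments in a coordinate of $z$ equal $\frac12$, except that one label may give $-\frac12$. Thus $\varphi$ is $k$-submodular.

Take $m_i(a)=3[a\ne0]$ on $u$ and $m_i(a)=-\frac12[a\ne0]$ on $z$. These functions sum to zero. Subtracting them from $\varphi$ leaves $|z|-P\ge-1$, with equality on $R$.

**Lattices** Choose incomparable $a,b$ for which the interval $I=[a\wedge b,a\vee b]$ is smallest. Identify $Q=\{a\wedge b,a,b,a\vee b\}$ with $\{0,1\}^2$. Function (2) takes values in $[0,72]$. It suffices to extend it submodularly to $D^{36}$ with all new values at least $144$. Extending each $m_e$ by zero then gives a trap.

By minimality, the meet and join of any incomparable pair in $I$ are the endpoints of $I$. So the interior of $I$ is a disjoint union of mutually incomparable chains. Let $t:I\to Q$ fix the endpoints, send the chain of $a$ to $a$, and send the other chains to $b$. This map is monotone. On $I^{36}$ take

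$$\varphi(t(x))+144\,|\{i\mid x_i\notin Q\}|.$$

Consider two tuples. If all their incomparable coordinate pairs equal $\{a,b\}$, then $t$ commutes with their meet and join, and the submodular inequality follows from that of $\varphi$. Otherwise the penalty contributes slack at least $144$, which suffices.

Next let $K$ be a finite lattice, and let $\psi\ge0$ be submodular on $\{x\mid x\ge z\}$. Define $H(x)=M(2-3^{-\mathrm{ht}(x)})$, where $\mathrm{ht}(x)$ is the length of a longest chain from the bottom to $x$. This function is submodular and strictly increasing. Choose $M\ge144$ so large that $H\ge\max\psi$, and $H(y)-H(x)\ge\max\psi$ whenever $x<y$. Extend $\psi$ by $H$.

If both arguments are outside the old domain, the submodular inequality follows from that of $H$. Suppose $x\ge z$ and $y\not\ge z$ are incomparable. Then

$$H(y)-H(x\wedge y)\ge\max\psi\ge\psi(x\vee y)-\psi(x).$$

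So the extension is submodular. Apply it to pass from $I^{36}$ to $\{x\mid x\le a\vee b\}^{36}$, and then apply its order dual to pass to $D^{36}$. □

## Appendix C: proofs of theorems 4.2 and 4.3

**An alternative** A *type* $\tau$ consists of a finite set $\Phi_\tau$ of functions of one arity and a non-empty relation $R_\tau$ of that arity, with projections $S_{\tau i}$. Given finitely many types, introduce unknowns $w_{\tau\varphi}\ge0$, vectors $m_{\tau i}$ and scalars $c_S$. Put

$$\theta_\tau(x)=\sum_{\varphi\in\Phi_\tau}w_{\tau\varphi}\varphi(x)-\sum_i m_{\tau i}(x_i),\qquad \theta_S=\sum_{(\tau,i):\,S_{\tau i}=S}m_{\tau i}-c_S.$$

Let $\mathcal K$ be the polyhedral cone on which all these functions are non-negative, $\theta_\tau$ vanishes on $R_\tau$, and $\theta_S$ vanishes on $S$. For a map $g$ from non-empty sets to labels, write $g_\tau=(g(S_{\tau i}))_i$ and

$$\ell_g=\sum_\tau\theta_\tau(g_\tau)+\sum_S\theta_S(g(S)).$$

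This linear form is non-negative on $\mathcal K$. Linear programming decides which of the following two cases holds.

*Case 1: some $\ell_g$ vanishes on $\mathcal K$.* Farkas' lemma expresses $-\ell_g$ as a combination of the constraints. Moving $\ell_g$ to the other side gives an identity in the unknowns,

$$\sum_\tau\langle\lambda_\tau,\theta_\tau\rangle+\sum_S\langle d_S,\theta_S\rangle+\sum_{\tau,\varphi}\kappa_{\tau\varphi}w_{\tau\varphi}=0.$$

Here $\kappa\ge0$, $\lambda_\tau\ge\chi_{g_\tau}$ outside $R_\tau$, and $d_S\ge\chi_{g(S)}$ outside $S$. Comparing coefficients of $c_S$, $m_{\tau i}$ and $w_{\tau\varphi}$ shows that $d_S$ has sum zero, that the $i$-th marginal of $\lambda_\tau$ is $d_{S_{\tau i}}$, and that $\langle\lambda_\tau,\varphi\rangle\le0$. So $(g,d)$ is a drift. For every $\mu$ with support $R_\tau$ and small $\varepsilon$, the distribution $\mu+\varepsilon\lambda_\tau$ satisfies (4) for all $\varphi\in\Phi_\tau$.

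*Case 2: no $\ell_g$ vanishes on $\mathcal K$.* Adding one point for each $g$ gives a rational point at which all $\ell_g$ are positive. If all weights of a type are zero, then $\theta_\tau$ is a sum of non-negative unary functions vanishing on the sets $S_{\tau i}$. Absorb them into the functions $\theta_S$ and discard the type. This changes no $\ell_g$.

We now build instances of large girth, as in the sparse incomparability argument of [8]. Create nodes $(S,j)$ for $1\le j\le n$. For each type, repeat the following $K$ times. Choose independent random permutations $p_i$ of $\{1,\dots,n\}$, and for each $j$ add the term $\sum_\varphi w_{\tau\varphi}\varphi$ on the nodes $(S_{\tau i},p_i(j))$.

With messages $m_{\tau i}$, the terms become $\theta_\tau$ and the node functions become $K(\theta_S+c_S)$. This point is stationary, with relations $R_\tau$ and $S$.

Fix a labeling, and let $g(S)$ be a most frequent label on the nodes $(S,j)$. Let $r$ bound the arities. The expected number of terms of type $\tau$ labeled $g_\tau$ is at least $Kn|D|^{-r}$. A transposition changes this count by at most two. By Azuma's inequality, it falls below half of this value with probability at most $\exp(-Kn/(32r|D|^{2r}))$. For a large constant $K$, a union bound covers all labelings and types. Then

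$$f(x)-\Psi\ge\tfrac12Kn|D|^{-r}\min_g\ell_g\qquad\text{for all }x. \tag{6}$$

Call a cycle of the factor graph *short* if its length is at most $4\rho+2$. The expected number of short cycles is bounded independently of $n$. Indeed, there are $O(n^j)$ possible cycles of length $j$, each present with probability $O(n^{-j})$. Fix an outcome that satisfies (6) and has $O(1)$ short cycles.

Given an edge on a short cycle, choose another edge of the same permutation that is at distance more than $4\rho+2$ and lies on no short cycle. Exchange their node endpoints. This destroys the cycle. A new short cycle would give either a short path between the two old edges or a short cycle through the second, so none appears. After $O(1)$ exchanges there are no short cycles, and $f$ has changed by $O(1)$. For large $n$ we get $\min f-\Psi\ge\gamma|V|$, with $\gamma>0$ independent of $\rho$.

For a set $B$ of diameter at most $\rho$, the shortest paths between its nodes form a tree $T_B$ in the factor graph. Moreover, $T_C\subseteq T_B$ for $C\subseteq B$. Label the vertices of $T_B$ by elements of their relations, consistently along edges, and let $R_B$ be the set of restrictions to $B$. Every such labeling of a subtree extends, one vertex at a time. These relations therefore form a local solution, and Lemma 2.1(b) applies.

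**Theorem 4.2** Use all types $(\{\varphi\},R)$ with $\varphi\in\Gamma$. Case 1 gives (c). Case 2 gives the stated instances, so (a) fails. This proves the equivalence and decidability. □

**Theorem 4.3** Suppose the factor graphs of $\Gamma^+$ are reliable, and fix $N$. Use one type with coordinates indexed by $D^N$, so that its tuples are operations. Let $R_\tau$ consist of the $N$ projections. Let $\Phi_\tau$ contain all functions $h\mapsto\varphi(h(a^1),\dots,h(a^r))$ with $\varphi\in\Gamma$ and $a^i\in D^N$.

Case 2 would give an instance of $\Gamma^+$ whose factor graph is not reliable, so Case 1 holds. Let $\mu$ be uniform on the projections and put $\omega=\mu+\varepsilon\lambda_\tau$. The three parts of (4) give (i), (ii) and the fractional polymorphism inequality, respectively.

Conversely, consider finitely many functions of $\Gamma^+$ with arities at most $r$. Take $\omega$ for $N=|D|^r$; it is also a fractional polymorphism of these functions. Conditions (i) and (ii) define a drift $(g,d)$. Given $\mu$, list its support as $x^1,\dots,x^N$, with repetitions. For small $\varepsilon$,

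$$\mu'=\mu+\varepsilon\Big(\mathbb E_{h\sim\omega}\chi_{h(x^1,\dots,x^N)}-\frac1N\sum_j\chi_{x^j}\Big)$$

satisfies (4). Now apply Theorem 4.2. □

## Appendix D: proof of proposition 4.4

**Part (a)** Call $S$ *crossed* if it contains $01$ and $10$. Let $g(S)=\bigwedge S$. Let $d_S=\chi_{00}+\chi_{11}-\chi_{01}-\chi_{10}$ for crossed $S$, and $d_S=0$ otherwise.

To *uncross* two tuples, move equal small masses from them to their meet and join. This does not increase the expected cost. It changes a marginal only where the two labels are $01$ and $10$, and then in the direction $d_S$.

For each crossed coordinate, uncross with mass $\varepsilon$ a pair of tuples having labels $01$ and $10$ there. If one pair does this in both coordinates, use only that pair. The marginals are now as required. The support contains tuples $(g(S_1),\cdot)$ and $(\cdot,g(S_2))$. Uncrossing them changes no marginal and gives mass to $(g(S_1),g(S_2))$.

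**Part (b)** View the tree as a metric space, root it, and extend unary functions linearly along edges. Let $H_S$ be the subtree spanned by $S$, and let $c_S$ be the midpoint of a longest path in $H_S$.

Let $U$ be uniform on $[0,1]$. If $c_S$ lies at fraction $t\in[0,1)$ of an edge, measured from the endpoint nearer the root, call that endpoint $g(S)$. Let $X_S$ be the other endpoint if $U<t$, and $g(S)$ otherwise. (If $c_S$ is a vertex, both equal $c_S$.) Summing over edges shows that $\mathbb E\operatorname{dist}(X_S,X_{S'})=\operatorname{dist}(c_S,c_{S'})$. Define

$$k_S=\sum_{a\in H_S}(\deg_{H_S}a-2)\chi_a,\qquad d_S=k_S+2\,\mathbb E\chi_{X_S}.$$

The vector $k_S$ has sum $-2$ and is negative only on $S$, so $(g,d)$ is a drift.

*The metric.* The optimal transport cost between measures of equal mass on a tree is

$$W(\alpha,\beta)=\sum_e\ell_e|\alpha(T_e)-\beta(T_e)|,$$

where $\ell_e$ is the length of $e$ and $T_e$ is one side of $e$. The value $k_{S_i}(T_e)$ is $0$, $-1$ or $-2$ according as $\mu_i(T_e)$ is $0$, strictly between $0$ and $1$, or $1$. Hence, for small $\varepsilon$,

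$$W(\mu_1+\varepsilon k_{S_1},\mu_2+\varepsilon k_{S_2})=W(\mu_1,\mu_2)-\varepsilon\Delta,\qquad \Delta=\sum_e\ell_e|k_{S_1}(T_e)-k_{S_2}(T_e)|.$$

We can pass from $H_{S_1}$ to $H_{S_1\cup S_2}$ and then to $H_{S_2}$ by adding and removing pendant edges of total length $\Delta$. The largest distance from a point to the points of a subtree equals the radius of the subtree plus the distance to its center. Adding an edge of length $\ell$ increases the radius by at most $\ell/2$, and so moves the center by at most $\ell/2$. Thus $2\operatorname{dist}(c_{S_1},c_{S_2})\le\Delta$.

Take an optimal coupling of the measures $\mu_i+\varepsilon k_{S_i}$, and add $2\varepsilon$ times the law of $(X_{S_1},X_{S_2})$. The result satisfies (4).

*A convex unary function $h$.* We need $\langle h,k_S\rangle+2h(c_S)\le0$. Build $H_S$ from a longest path $[a,b]$ by attaching paths $[v,p]$ that end in leaves $p$. Then

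$$\langle h,k_S\rangle=-h(a)-h(b)+\sum\big(h(v)-h(p)\big).$$

Choose the first attached path so that, together with $[a,b]$, it contains a minimizer of $h$ on $H_S$. All later summands are non-positive. If the first summand is absent or non-positive, convexity on $[a,b]$ finishes the proof.

Otherwise let $[v,p]$ be the first path, with $v\in[c_S,b]$ by symmetry. Since $\operatorname{dist}(v,p)\le\operatorname{dist}(v,b)$, convexity on $[p,b]$ gives $h(v)-h(p)\le h(b)-h(v)$. Convexity on $[p,a]$ shows that $h$ increases from $v$ to $a$. Since $\operatorname{dist}(v,c_S)\le\operatorname{dist}(c_S,a)$, it also gives $h(c_S)-h(v)\le h(a)-h(c_S)$. Adding these two inequalities proves the claim. □
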